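\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{remark}{\medskip\noindent\textbf{Remark~}}{\medskip}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ox}{\otimes}
\newcommand{\dg}{\dagger}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\e}{\epsilon}

\begin{document}

\title{Stable Correlations and Identification\\ over Long Chains of Quantum Channels}
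\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A noisy quantum channel can often be used for identification at its
entanglement-assisted capacity, without any entanglement. This rate can
exceed anything accounted for by the bits and qubits that the channel
transmits. We ask whether the surplus can be relayed or stored. Let $\Lambda$
be the largest value of $c+2q$ such that a finite-dimensional memoryless
channel can simultaneously carry $c$ bits and $q$ qubits per use. For channels
with real Kraus operators, and also for entanglement-breaking and Hadamard
channels, we prove that an input whose mutual information with a reference
leaves the channel at a rate above $\Lambda$ must have lost mutual information
at a positive rate. The input may be mixed and arbitrarily entangled across
channel uses. We then consider a chain of such channels joined by arbitrary
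relays, letting first the block length and then the number of links grow. Its
classical identification capacity tends to $\Lambda$, with a strong converse
in the limit. So does its capacity with end-to-end entanglement, and so does
its quantum identification capacity if the quantum capacity is positive. The
drop from one link to many can be arbitrarily large. For all other channels,
the upper bounds hold with $\Lambda$ replaced by half its value for the
product of the channel and its complex conjugate.
\end{abstract}

\section{Introduction}

A quantum channel $\cN$ from $A$ to $B$ can only weaken the correlations
between its input and a reference system $R$. For $n$ uses of the channel,
\begin{equation}\label{eq:dp}
  I(R:B^n) \le I(R:A^n).
\end{equation}
The case of equality is well understood. The correlations are then carried by
a classical register and a quantum subsystem, both of which the receiver can
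recover exactly~\cite{KI,HJPW}. A bit holds one unit of mutual information
and a qubit holds two, so the natural benchmark for preserved correlations is
\begin{equation}\label{eq:Lambda}
  \Lambda(\cN)=\max\bigl\{c+2q \,:\, \cN \text{ can simultaneously transmit $c$
  bits and $q$ qubits per use}\bigr\}.
\end{equation}
The rate pairs in question were characterized by Devetak and Shor~\cite{DS}.
If no attention is paid to how much is lost in Eq.~(\ref{eq:dp}), the
left-hand side can be as large as $nC_E(\cN)$, where $C_E$ is the
entanglement-assisted classical capacity~\cite{BSST}.

Both quantities appear in the theory of \emph{identification}, in which the
receiver only wants to test whether the message, or quantum state, that was
sent is one of his choosing~\cite{AD,Loeber,AW,Winter04}. Winter showed that
classical messages can be identified at rate $\Lambda(\cN)$ by first
correcting the errors~\cite{Winter04,Winter13}. Hayden and Winter then found,
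by means of weak decoupling duality, that one can do better without correcting
them~\cite{HW}. Quantum states can be identified at the rate of the mutual
information whenever the coherent information is positive, and hence at rate
$C_E(\cN)$ if the noise is low enough. Singh has recently shown that
$C_E(\cN)$ is never exceeded~\cite{Singh}. For the qubit erasure channel with
erasure probability $p<\frac12$, the two rates are
\[
  \Lambda=\max\{1-p,\,2-4p\} \qquad\text{and}\qquad C_E=2-2p .
\]
Hayden and Penington developed the ability to identify quantum states into a
communication resource, the zero-bit~\cite{HP}.

Is the surplus over $\Lambda$ a form of information that can be kept? Bits and
qubits survive any fixed number of noisy links, since a relay after each link
can decode and encode them again. The output of an identification code
generally cannot be decoded, but a relay might still refresh it in some other
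way. Read in time rather than space, the same question concerns a noisy memory
that is periodically subjected to an arbitrary recovery operation.

We show that the surplus cannot be kept, for every channel that has real Kraus
operators in some bases. This covers the Pauli, erasure and amplitude damping
channels, and the conclusion extends to entanglement-breaking and Hadamard
channels. For these channels the reason is a strict form of
Eq.~(\ref{eq:dp}): for every $\delta>0$ there is an $\e>0$ such that, for all
$n$ and all states on $RA^n$,
\begin{equation}\label{eq:strict}
  I(R:B^n)>n\bigl(\Lambda(\cN)+\delta\bigr)
  \quad\text{implies}\quad
  I(R:A^n)-I(R:B^n)\ge \e n .
\end{equation}
A long chain cannot lose $\e n$ bits on every link, and we will deduce that
its classical identification capacity falls to $\Lambda(\cN)$. For an
arbitrary channel we obtain the same upper bounds with
$\frac12\Lambda(\cN\ox\overline{\cN})$ in place of $\Lambda(\cN)$, where
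$\overline{\cN}$ is the complex conjugate channel.

It is tempting to derive Eq.~(\ref{eq:strict}) by perturbing the case of
equality. For many copies of one fixed source, the exact structure does govern
compression and transmission~\cite{KW,Khanian}. Here, however, the state
changes arbitrarily with $n$, and states that nearly saturate
Eq.~(\ref{eq:dp}) need not be close to states that saturate it~\cite{ILW}.
Moreover, a loss of $\e n$ bits only guarantees a recovery fidelity of
$2^{-\e n}$~\cite{FR}. That is far outside the range of stability theorems
such as Kitaev's for almost idempotent channels~\cite{Kitaev}. Capacities of
iterated channels have also been found in the long-time limit~\cite{FRT}, but
without relays, so that the peripheral spectrum of a fixed channel decides the
answer.

Our proof does not look for the bits and qubits inside the given state. It
extracts a family of output observables that the channel does not damp too
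strongly, pairs the family with its complex conjugate, and shows that the pair
can be compressed to a smaller output space. Above the rate $\Lambda(\cN)$
this can be repeated until no dimension is left. Feeding an entangled state to
a channel and its conjugate is a device from the counterexamples to
multiplicativity~\cite{HW08}. To handle exponentially small probabilities we
use the polynomial approximation of the Stinespring projector introduced by
Beigi and Tomamichel~\cite{BT} for strong converses; see
also~\cite{Kondra,CT}.

\subsection{Structure of the paper}

Section~\ref{sec:stable} states the theorem on preserved correlations,
together with a more flexible version in terms of hypothesis tests.
Section~\ref{sec:frames} contains the doubling argument and proves the
flexible version. Section~\ref{sec:chain} applies it to identification over a
chain, and Section~\ref{sec:examples} shows how large the loss can be.

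\subsection{Notation}

All Hilbert spaces are finite dimensional and logarithms are binary.
Superscripts indicate reduced operators, also of unnormalized vectors. We
write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_2$ for
the Hilbert-Schmidt norm. A \emph{test} is an operator $0\le T\le\one$. The
\emph{pinching inequality} says that $X\le t\sum_i S_iXS_i$ if
$S_1,\ldots,S_t$ are mutually orthogonal projectors and $X\ge0$ is supported
on their sum.

Fix a Stinespring isometry $V:A\to B\ox E$ of $\cN$. We write
$\cN_n=\cN^{\ox n}$, $V_n=V^{\ox n}$ and $P_n=V_nV_n^\dg$, and we let
$\cN_n^*(Y)=V_n^\dg(Y\ox\one)V_n$ be the adjoint map. When the block length is
clear, superscripts $A$, $B$, $E$ refer to the entire block. A bar denotes
entrywise complex conjugation, and
$\overline{\cN}(\rho)=\overline{\cN(\overline\rho)}$. The channel is
\emph{real} if $\overline{\cN}=\cN$ for some orthonormal bases of $A$ and $B$,
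or equivalently if it has real Kraus operators in those bases.

For a state $\tau$ in dimension at most $2^{n^2}$, the \emph{band} $S_i$, with
$0\le i<2n^2$, is its spectral projector for the interval
$(2^{-i-1},2^{-i}]$. It has rank at most $2^{i+1}$. The remaining
\emph{residual band} $S_\infty$ satisfies $\tr\tau S_\infty\le2^{-n^2}$. There
are $v=2n^2+1$ bands in all.

\section{Stable correlations}\label{sec:stable}

The converse arguments will use $\Lambda(\cN)$ only through the following
consequence of the Devetak-Shor coding theorem~\cite[Thm.~1]{DS}. For every
ensemble of unit vectors $\psi_x\in R\ox B^n\ox E^n$ with $P_n\psi_x=\psi_x$,
\begin{equation}\label{eq:DS}
  H\Bigl(\sum_x p_x\psi_x^{B}\Bigr)
  +\sum_x p_x\bigl[H(\psi_x^{B})-2H(\psi_x^{E})\bigr]\le n\Lambda(\cN).
\end{equation}
Indeed, the left-hand side is $I(X:B^n)+2I(R\rangle B^nX)$. The two
informations form an achievable pair for $\cN_n$ if the second is nonnegative.
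Otherwise the sum is at most the classical capacity of $\cN_n$.

To treat all channels at once, set
\[
  \Lambda^*(\cN)=\tfrac12\Lambda(\cN\ox\overline{\cN})\ \ge\ \Lambda(\cN).
\]
Equality holds if $\cN$ is real. It also holds if $\cN$ is
entanglement-breaking, where $\Lambda$ is the additive Holevo
capacity~\cite{Shor}, or a Hadamard channel, for which the bit-qubit tradeoff
is additive~\cite{BHTW}. The channel $\cN\ox\overline{\cN}$ is always real. It
commutes with the antiunitary involutions
$x\ox y\mapsto\overline y\ox\overline x$ of its input and output, and any such
involution is complex conjugation in a suitable basis.

\begin{theorem}[Stable correlations]\label{thm:stable}
For every channel $\cN$ and every $\delta>0$ there is an $\e>0$ with the
following property. For all $n$, all systems $R$ and all states $\rho$ on
$RA^n$, with $\sigma=(\id\ox\cN_n)\rho$,
\[
  I(R:B^n)_\sigma>n\bigl(\Lambda^*(\cN)+\delta\bigr)
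  \quad\text{implies}\quad
  I(R:A^n)_\rho\ge I(R:B^n)_\sigma+\e n .
\]
If $\cN$ is real, entanglement-breaking or Hadamard, the threshold
$\Lambda^*(\cN)$ equals $\Lambda(\cN)$ and cannot be lowered.
\end{theorem}

A strong converse for identification needs a version that follows events of
small probability rather than averages.

\begin{definition}
A state $\rho^{RA}$ is \emph{$(p,\lambda)$-correlated} if some test $T$
satisfies $\tr T\rho\ge p$ and $\tr T(\rho^R\ox\rho^A)\le1/\lambda$.
\end{definition}

If the output of a channel acting on $A$ is $(p,\lambda)$-correlated then so
is the input, because the test can be pulled back through the channel. Above
the threshold, more is true.

\begin{theorem}[Strict data processing for tests]\label{thm:tests}
Let $\cN$ be real and $\delta>0$. There is an $\e>0$ such that the following
holds for all sufficiently large $n$ and all states $\rho$ on $RA^n$ with
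$|R|\le2^{n^2}$. If $(\id\ox\cN_n)\rho$ is $(p,\lambda)$-correlated, with
$p\ge2^{-\e n}$ and $\lambda\ge2^{n(\Lambda(\cN)+\delta)}$, then $\rho$ is
$(n^{-13}p,\,2^{\e n}\lambda)$-correlated.
\end{theorem}

The proof occupies the next section. The entropic statement follows from it by
taking many copies.

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
First let $\cN$ be real, take $\e$ from Theorem~\ref{thm:tests}, and choose
$x$ with $n(\Lambda(\cN)+\delta)<x<I(R:B^n)$. By the quantum Stein
lemma~\cite{HiaiPetz}, $\sigma^{\ox m}$ is $(\frac12,2^{mx})$-correlated for
large $m$. Since eventually $|R|^m\le2^{(mn)^2}$, Theorem~\ref{thm:tests} at
block length $mn$ shows that $\rho^{\ox m}$ is
$\bigl(\frac12(mn)^{-13},2^{m(x+\e n)}\bigr)$-correlated. For any exponent
above $I(R:A^n)$ the acceptance probability would have to decay exponentially
in $m$~\cite{ON}. Hence $x+\e n\le I(R:A^n)$, and we let $x$ tend to
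$I(R:B^n)$.

For general $\cN$, apply this to $\cN\ox\overline{\cN}$ and
$\rho\ox\overline\rho$. For optimality, encode halves of $cn$ correlated bits
and $qn$ ebits with a Devetak-Shor code. By data processing and Fannes'
inequality, both mutual informations are then $n(c+2q)-o(n)$.
\end{proof}

\section{Frames and their doubling}\label{sec:frames}

Throughout this section $\cN$ is real and $\Lambda=\Lambda(\cN)$. The
symmetric group acts on $B^n$ by permuting the factors. Let $\Sigma_n(d)$ be
the projector onto the sum of all irreducible subrepresentations of dimension
at least $d$. Its properties are collected in Lemma~\ref{lem:sym} of the
Appendix.

\begin{definition}
A \emph{frame} of length $n$ consists of finitely many Hermitian operators
$Y_w$ on $B^n$, a projector $\Pi$, and numbers $d,g>0$ such that
\[
  \sum_w Y_w^2\le\Pi\le\Sigma_n(d)
  \qquad\text{and}\qquad
  \sum_w|\tr Y_wZ|^2\le g\|Z\|_2^2\quad\text{for all }Z .
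\]
Its \emph{size} is $d/g$ and its \emph{rank} is $\rank\Pi$. With
$X_w=\cN_n^*(Y_w)$, its \emph{radius} is
$\eta=\bigl\|\sum_wX_w\ox\overline{X_w}\bigr\|$.
\end{definition}

The second condition says that the Gram matrix $[\tr Y_wY_{w'}]$ has norm at
most $g$. The radius is the norm of the self-adjoint map
$\cC(F)=\sum_wX_wFX_w$ on Hilbert-Schmidt space. By the Cauchy-Schwarz
inequality $\|\sum_wY_w\ox\overline{Y_w}\|\le1$, so also $\eta\le1$.

The model to keep in mind is an output space made of a perfectly transmitted
classical register $C$, a perfectly transmitted quantum register $L$, and
noise $G$. Let the $Y_w$ be an orthogonal basis of the transmitted
observables, scaled equally so that their squares sum to the identity. Then
$\eta=1$ and $g=|G|/|L|$. Most of a subspace of dimension $b$ lies in
representations of dimension nearly $b$ or more, so we can take
$d\approx|C||L||G|$. The size is then about $|C||L|^2$, one factor for the
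bits and two for the qubits. The next theorem says that no frame of
subexponentially small radius does better than such models.

\begin{theorem}[Size of frames]\label{thm:frames}
For every $\delta>0$ there is an $\e>0$ such that, for sufficiently large $n$,
every frame of length $n$ and radius at least $2^{-\e n}$ has size at most
$2^{n(\Lambda+\delta)}$.
\end{theorem}

We first put Eq.~(\ref{eq:DS}) into a robust form. A vector that would make
too good a code must be almost orthogonal to everything the channel can
produce. This is a variant, for bits and qubits together, of the blowing-up
argument in~\cite{BT}.

\begin{lemma}\label{lem:robust}
For every $\delta>0$ there is a $\gamma>0$ such that the following holds for
sufficiently large $n$ and every $R$. Let $\Phi\in R\ox B^n\ox E^n$ satisfy
$\|\Phi\|\le1$, $\Sigma_n(d)\Phi=\Phi$ and $\|\Phi^B\|\le1/b$. Let $Q$ be a
projector on $E^n$ of rank at most $e$. If $db/e^2\ge2^{n(\Lambda+\delta)}$,
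then $\|P_nQ\Phi\|\le2^{-\gamma n}$.
\end{lemma}

\begin{proof}
For some $\gamma\le\delta/20$, Lemma~\ref{lem:poly} in the Appendix provides a
permutation-invariant $\tilde P$ with $\|\tilde P-P_n\|\le2^{-2\gamma n}$ that
is a sum of $K\le2^{\delta n/20}$ products of contractions on $B^n$ and $E^n$.
Applying $\tilde P$ to a vector $\varphi$ multiplies $\rank\varphi^E$ by at
most $K$. It multiplies $\|\varphi^B\|$ by at most $K^2$, because
$\|\varphi^B\|^{1/2}$ is the operator norm of $\varphi$ viewed as a matrix
between $B^n$ and the remaining systems.

Suppose $\|P_nQ\Phi\|>2^{-\gamma n}$, and let $\Psi$ and $\tilde\Psi$ be the
normalizations of $P_nQ\Phi$ and $\tilde PQ\Phi$. Then
$\|\Psi-\tilde\Psi\|\le2\cdot2^{-\gamma n}$ and, for large $n$,
$\|\tilde PQ\Phi\|\ge\frac122^{-\gamma n}$. Put $K'=4K^22^{2\gamma n}$. Since
$(Q\Phi)^B\le\Phi^B$,
\[
  \rank\tilde\Psi^E\le Ke,\qquad
  \|\tilde\Psi^B\|\le K'/b,\qquad
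  \bigl\|\EE_\pi(\pi\tilde\Psi)^B\bigr\|\le K'/d ,
\]
where $\pi$ is a uniformly random permutation of the $n$ pairs $BE$. To see
the last bound, apply $\tilde P$ to
$(n!)^{-1/2}\sum_\pi\ket\pi\ox\pi Q\Phi$, whose marginal on $B^n$ has norm at
most $1/d$ by Lemma~\ref{lem:sym}. Therefore
\[
  H\bigl(\EE_\pi(\pi\tilde\Psi)^B\bigr)+H(\tilde\Psi^B)-2H(\tilde\Psi^E)
  \ge\log\frac{db}{e^2}-6\log K-4\gamma n-4
  \ge n\Bigl(\Lambda+\frac\delta2\Bigr)-4 .
\]
By Fannes' inequality, replacing $\tilde\Psi$ by $\Psi$ changes the left-hand
side by $o(1)$. The ensemble $\{\pi\Psi\}$ then violates Eq.~(\ref{eq:DS}).
\end{proof}

Call a pair of real numbers $(x,\beta)$ \emph{attainable} if, for every
$\e>0$, there are frames of arbitrarily large length $n$ with
\begin{equation}\label{eq:attain}
  \text{size}\ge2^{n(x-\e)},\qquad
  \text{rank}\le2^{n(\beta+\e)},\qquad
  \text{radius}\ge2^{-\e n}.
\end{equation}

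\begin{lemma}[Doubling]\label{lem:double}
If $(x,\beta)$ is attainable, then so is $(x,\beta+\Lambda-x)$.
\end{lemma}

The idea is as follows. The product of a frame and its conjugate is again a
frame, with the same rates. We will find an input to the two blocks whose
environment has small rank. Acting with the frame operators hardly increases
this rank, since they belong to the receiver. Lemma~\ref{lem:robust} then
confines all the resulting states to a small subspace of the receiver, and we
compress the frame to that subspace.

\begin{proof}
Fix $\delta>0$ and a positive integer $J\ge(\log|A|)/\delta$. Choose
$0<\gamma\le\delta$ small enough for Lemma~\ref{lem:robust} with parameter
$\delta$, and for Lemma~\ref{lem:poly} with parameter $\delta/(J+1)$. Let
$\e=\gamma/(2J+1)$. Take a frame satisfying Eq.~(\ref{eq:attain}) with $n$
large, and let $b$ be its rank and $\eta$ its radius.

We work at length $2n$, writing $P=P_{2n}$ and $\theta=2^{-2\gamma n}$. Let
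$\tilde P$ be the operator of Lemma~\ref{lem:poly}. It satisfies
$\|\tilde P-P\|\le\theta$ and has $K\le2^{2n\delta/(J+1)}$ product terms.
Define
\[
  Y_{ww'}=Y_w\ox\overline{Y_{w'}},\qquad
  \Pi_2=\Pi\ox\overline\Pi,\qquad
  U=\sum_{w,w'}\ket{ww'}\ox Y_{ww'} .
\]
By Lemma~\ref{lem:sym}, the $Y_{ww'}$ and $\Pi_2$ form a frame with parameters
$d^2$ and $g^2$. Because $\cN$ is real,
$\cN_{2n}^*(Y_{ww'})=X_w\ox\overline{X_{w'}}$. The map $U=\Pi_2U\Pi_2$ is a
contraction that acts on $B^{2n}$ and appends a new reference register each
time it is used.

\emph{Step 1: a sequence of states that decays slowly.}
The norm $\eta$ of $\cC$ equals $|\tr F\cC(F)|$ for some Hermitian $F$ with
$\|F\|_2=1$. As $\cC$ is a positive map, replacing $F$ by $|F|$ cannot
decrease this quantity. So we may assume $F\ge0$ and $\cC(F)=\eta F$. Let
$\ket F=\sum_{ij}F_{ij}\ket i\ket j\in A^n\ox A^n$ and
\[
  \Psi_0=V_{2n}\ket F,\qquad \Psi_{j+1}=PU\Psi_j\quad(0\le j<J).
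\]
For a word $u$ of length $J$, let $X_u$ be the corresponding product of the
$X_w$. Put $G=\sum_uX_u^\dg X_u=\sum_uX_uX_u^\dg$. Then
$\|\Psi_J\|^2=\sum_{u,u'}\|X_uFX_{u'}^\dg\|_2^2=\tr GFGF$. Two applications of
the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:survive}
  \eta^J=\sum_u\tr FX_uFX_u^\dg\le\tr GF^2
  \le\bigl\|F^{1/2}GF^{1/2}\bigr\|_2=\|\Psi_J\| .
\end{equation}

\emph{Step 2: the environment stays small.}
The Hermitian contraction $Z=\sum_wY_{ww}$ satisfies $PZ\Psi_0=\eta\Psi_0$ and
\[
  \|Z\|_2^2=\sum_{w,w'}|\tr Y_wY_{w'}|^2\le g\sum_w\tr Y_w^2\le gb .
\]
Deleting its eigenvalues of modulus at most $\theta$ leaves an operator
$Z_\theta$ of rank at most $gb/\theta^2$. The vector $Z_\theta\Psi_0$ has no
reference system, so its marginal on $E^{2n}$ also has rank at most
$gb/\theta^2$. Define
\[
  \tilde\Psi_0=\eta^{-1}\tilde PZ_\theta\Psi_0,\qquad
  \tilde\Psi_{j+1}=\tilde PU\tilde\Psi_j .
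\]
We have $\|\tilde\Psi_0-\Psi_0\|\le2\theta/\eta$ and
$\|\tilde\Psi_{j+1}-\Psi_{j+1}\|\le2\|\tilde\Psi_j-\Psi_j\|+\theta$. The map
$U$ does not enlarge the support on $E^{2n}$, while $\tilde P$ multiplies its
dimension by at most $K$. For $j\le J$, the support projector $Q_j$ of
$\tilde\Psi_j^E$ therefore satisfies
\begin{equation}\label{eq:env}
  \rank Q_j\le e:=K^{J+1}gb/\theta^2,\qquad
  \|(\one-Q_j)\Psi_j\|\le2^{J+2}\theta/\eta .
\end{equation}

\emph{Step 3: the receiver stays small.}
Let $b'=2^{2n(\Lambda+\delta)}e^2/d^2$. The operator
\[
  \omega=\sum_{j=0}^{J-1}\bigl[(\Pi_2\Psi_j)^B+(U\Psi_j)^B\bigr]
\]
is supported on $\Pi_2$ and has trace at most $2J$. Let $\Pi'$ be its spectral
projector for eigenvalues above $1/b'$, and $\Pi''=\Pi_2-\Pi'$. Then
$\rank\Pi'\le2Jb'$.

For $j<J$, the vectors $\Pi''\Psi_j$ and $\Pi''U\Psi_j$ are fixed by
$\Sigma_{2n}(d^2)$, and their marginals on $B^{2n}$ have norm at most $1/b'$.
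Also, $Q_j$ commutes with $\Pi''$ and $U$. Lemma~\ref{lem:robust} and
Eq.~(\ref{eq:env}) thus imply
\[
  \|P\Pi''\Psi_j\|\le\zeta,\qquad\|P\Pi''U\Psi_j\|\le\zeta,
  \qquad\text{where }\zeta=2^{J+3}\theta/\eta .
\]
Since $P\Psi_j=\Psi_j$, the first bound gives
$\|\Pi''\Psi_j\|^2=\langle\Psi_j,P\Pi''\Psi_j\rangle\le\zeta$.

\emph{Step 4: compression.}
The operators $\Pi'Y_{ww'}\Pi'$ and the projector $\Pi'$ form a frame with
parameters $d^2$ and $g^2$. Let $\eta'$ be its radius, $\cC'$ the associated
map, and $U'=\Pi'U\Pi'$. From $U-U'=\Pi''U+\Pi'U\Pi''$ we get
$\|P(U-U')\Psi_j\|\le\zeta+\sqrt\zeta$. As $PU'$ is a contraction,
\[
  \|(PU')^J\Psi_0-\Psi_J\|\le J(\zeta+\sqrt\zeta)\le\eta^J/2 .
\]
The last inequality holds for large $n$ because
$\eta^{2J+1}\ge2^{-\gamma n}=\sqrt\theta$. Combining it with
Eq.~(\ref{eq:survive}),
\[
  \eta^{2J}/4\le\|(PU')^J\Psi_0\|^2
  =\tr\,{\cC'}^{J}\bigl(\ket F\!\bra F\bigr)\le|A|^n\,{\eta'}^{J},
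\]
since the identity on $A^{2n}$ has Hilbert-Schmidt norm $|A|^n$. Hence
$\frac1{2n}\log\eta'\ge-2\delta$ for large $n$. The new frame has size
$(d/g)^2\ge2^{2n(x-\delta)}$. Finally,
$b'=K^{2J+2}\theta^{-4}b^2(g/d)^22^{2n(\Lambda+\delta)}$, so that
\[
  \tfrac1{2n}\log\rank\Pi'
  \le2\delta+4\gamma+(\beta+\e)-(x-\e)+(\Lambda+\delta)+o(1)
  \le\beta+\Lambda-x+10\delta .
\]
As $\delta$ was arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frames}]
If the statement failed for some $\delta$, the pair
$(\Lambda+\delta,\log|B|)$ would be attainable. By Lemma~\ref{lem:double}, so
would be $(\Lambda+\delta,\log|B|-t\delta)$ for every positive integer $t$.
But a frame of positive radius has rank at least one, so an attainable pair
has $\beta\ge0$.
\end{proof}

It remains to find a frame in any state whose correlations are nearly
preserved. Its operators will be the matrix elements of the receiver's test
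with respect to the reference, after the test has been made regular.

\begin{proof}[Proof of Theorem~\ref{thm:tests}]
Choose $\e<\delta/8$ so small that, for large $n$, Theorem~\ref{thm:frames}
bounds the size of frames of radius at least $2^{-6\e n}$ by
$2^{n(\Lambda+\delta/2)}$. Put $K=2^{2\e n}$ and $\sigma=(\id\ox\cN_n)\rho$,
and let $T$ be a test showing that $\sigma$ is $(p,\lambda)$-correlated.

By the pinching inequality there are bands $S^R$ of $\sigma^R$ and $S^B$ of
$\sigma^B$ such that $T_1=(S^R\ox S^B)T(S^R\ox S^B)$ has
$\tr T_1\sigma\ge p/v^4$. This exceeds $2^{-n^2}$, so neither band is
residual. Let their eigenvalue intervals be $(\frac1{2r},\frac1r]$ and
$(\frac1{2b},\frac1b]$. Then $\tr T_1\le4rb/\lambda$.

Let $G^R\le S^R$ be the spectral projector of $\tr_BT_1$, within $S^R$, for
eigenvalues at most $Kb/\lambda$. Likewise take the spectral subspace of
$\tr_RT_1$, within $S^B$, for eigenvalues at most $Kr/\lambda$, and let $G^B$
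project onto its intersection with the range of $\Sigma_n(b/K)$. By the bound
on $\tr T_1$ and Lemma~\ref{lem:sym},
\[
  \rank(S^R-G^R)\le4r/K,\qquad
  \rank(S^B-G^B)\le\bigl(4+(n+1)^{|B|^2}\bigr)b/K .
\]
These two projectors have total probability at most $(8+(n+1)^{|B|^2})/K$ in
the state $\sigma$, which is less than $p/(8v^4)$ for large $n$. Pinching
$T_1$ into four blocks now shows that $T_2=(G^R\ox G^B)T_1(G^R\ox G^B)$
satisfies
\begin{equation}\label{eq:regular}
  \tr T_2\sigma\ge\frac p{8v^4},\qquad
  \tr_BT_2\le\frac{Kb}\lambda G^R,\qquad
  \tr_RT_2\le\frac{Kr}\lambda G^B .
\end{equation}

Let $W=(\id\ox\cN_n^*)T_2$. Pinching $\rho$ gives a band $S^A$ of $\rho^A$
such that $\rho_1=(S^R\ox S^A)\rho(S^R\ox S^A)$ has $\tr W\rho_1\ge2s$, where
$s=p/(16v^6)$. Again the band is not residual; let its interval be
$(\frac1{2a},\frac1a]$. Let $T'$ be the spectral projector of $\rho_1$ for
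eigenvalues above $\mu=2^{\e n}\lambda/(ra)$. Its rank is at most $1/\mu$, so
\[
  \tr T'(\rho^R\ox\rho^A)\le\frac1{\mu ra}=\frac1{2^{\e n}\lambda}.
\]
If $\tr T'\rho\ge s$ we are done, because $s\ge n^{-13}p$ for large $n$.

Suppose instead that $\tr T'\rho<s$. Then $\xi=(\one-T')\rho_1$ has
$\tr W\xi\ge s$ and $\|\xi\|_2^2\le\mu$, whence
\begin{equation}\label{eq:HS}
  \|S^AWS^A\|_2^2\ge s^2/\mu .
\end{equation}
Expand $T_2=\sqrt{Kr/\lambda}\,\sum_wO_w\ox Y_w$ in an orthonormal basis of
Hermitian operators $O_w$ on $R$. The $Y_w$ are Hermitian, and by
Eq.~(\ref{eq:regular}),
\[
  \sum_wY_w^2=\frac\lambda{Kr}\tr_RT_2^2\le G^B\le\Sigma_n(b/K).
\]
For operators $O$ on $R$ and $Z$ on $B^n$, the Cauchy-Schwarz inequality gives
\[
  |\tr(O\ox Z)T_2|^2
  \le\tr\bigl[(OO^\dg\ox\one)T_2\bigr]\,\tr\bigl[(\one\ox Z^\dg Z)T_2\bigr]
  \le\frac{Kb}\lambda\,\frac{Kr}\lambda\,\|O\|_2^2\|Z\|_2^2 .
\]
Maximizing over $O$ yields $\sum_w|\tr Y_wZ|^2\le(Kb/\lambda)\|Z\|_2^2$. We
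have obtained a frame with $d=b/K$ and $g=Kb/\lambda$, of size
$\lambda/K^2>2^{n(\Lambda+\delta/2)}$. By Eq.~(\ref{eq:HS}) its radius is at
least
\[
  \frac{\tr S^A\cC(S^A)}{\tr S^A}
  \ge\frac1{2a}\,\frac\lambda{Kr}\,\frac{s^2}\mu
  =\frac{s^2}{2\cdot2^{3\e n}}\ge2^{-6\e n}
\]
for large $n$. This contradicts the choice of $\e$.
\end{proof}

\section{Identification capacity of a chain}\label{sec:chain}

From now on $\cN$ is an arbitrary channel. The relays may perform any quantum
operation on a whole block. They share no randomness or entanglement with
anyone else.

\begin{definition}[Chains and their capacities]
A \emph{chain} of $k$ links and block length $n$ is a channel
\[
  \cT=\cN_n\circ\cR_{k-1}\circ\cN_n\circ\cdots\circ\cR_1\circ\cN_n ,
\]
where the $\cR_j$ are channels from $B^n$ to $A^n$.
\begin{enumerate}
\item An \emph{ID code} with errors $\lambda_1,\lambda_2$ consists of states
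$\rho_m$ and tests $D_m$, $1\le m\le M$, with
$\tr\cT(\rho_m)D_m\ge1-\lambda_1$ and $\tr\cT(\rho_m)D_{m'}\le\lambda_2$ for
$m'\ne m$. Its rate is $\frac1n\log\log M$.
\item A \emph{quantum-ID code} with error $\e$ consists of an encoding channel
$\cE$ from a space $S$ to $A^n$ and tests $D_\varphi$, with
$|\tr\cT(\cE(\psi))D_\varphi-\tr\psi\varphi|\le\e$ for all pure states
$\varphi,\psi$ on $S$. Its rate is $\frac1n\log|S|$.
\end{enumerate}
The capacities $C_{\rm ID}^{[k]}(\cN)$ and $Q_{\rm ID}^{[k]}(\cN)$ are the
suprema of the respective rates achievable, for some choice of relays, with
arbitrarily small errors for all large $n$. Finally,
$C_E^{[k]}(\cN)=\sup_{n,\cT}\frac1nC_E(\cT)$.
\end{definition}

Here $C_E(\cT)$ is the maximum of $I(R:B^n)$ over inputs to $\cT$. Thus
$C_E^{[k]}$ is the classical capacity when the two ends of the chain, but not
the relays, share unlimited entanglement~\cite{BSST}. For $k=1$ all three
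quantities are the usual ones. They are nonincreasing in $k$, since the first
link and relay can be absorbed into the encoder.

\begin{theorem}[Capacities of long chains]\label{thm:chain}
If $\cN$ is real, entanglement-breaking or Hadamard, then
\[
  \lim_{k\to\infty}C_{\rm ID}^{[k]}(\cN)
  =\lim_{k\to\infty}C_E^{[k]}(\cN)=\Lambda(\cN),
  \qquad
  \lim_{k\to\infty}Q_{\rm ID}^{[k]}(\cN)=
  \begin{cases}\Lambda(\cN)&\text{if }Q(\cN)>0,\\ 0&\text{if }Q(\cN)=0,\end{cases}
\]
where $Q(\cN)$ is the quantum capacity. For an arbitrary channel, each limit
given here as $\Lambda(\cN)$ lies between $\Lambda(\cN)$ and $\Lambda^*(\cN)$.

Furthermore, for every channel and every $\delta>0$ there is a $k$ such that
any sequence of ID codes for chains of $k$ links, with fixed errors
$\lambda_1+\lambda_2<1$, satisfies
$\limsup_n\frac1n\log\log M\le\Lambda^*(\cN)+\delta$.
\end{theorem}

\begin{remark}
In the cases of equality, the theorem says that in the limit the relays can do
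no better than to decode and re-encode bits and qubits. The identification
code is then chosen for the noiseless system that they simulate.
\end{remark}

The converse needs a link between ID codes and correlations that applies to
$\cT$, which is not a tensor power. The following lemma is a one-shot relative
of Singh's bound $C_{\rm ID}\le C_E$~\cite{Singh}. In place of Gaussian widths
it uses a reweighting of the messages, in the spirit of correlation
rounding~\cite{BRS}.

\begin{lemma}\label{lem:ID}
Fix $\lambda_1+\lambda_2<1$ and let $n$ be sufficiently large. If a channel
$\cT$ from $A^n$ to $B^n$ has an ID code with $M\ge2$ messages and these
errors, then there is a state $\psi$ on $RA^n$, with $|R|=|A|^n$, such that
$\sigma=(\id\ox\cT)\psi$ is $(n^{-13},\,n^{-16}\log M)$-correlated.
\end{lemma}

\begin{proof}
If $\log M\le n^{16}$, the test $\one$ will do. Otherwise put
$N=(\log M)/(4n^2)$ and choose a distribution $\mu$ on the messages that
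maximizes $H(\mu)-NH(\rho)$, where $\rho=\EE\rho_m$ and $\EE$ is the
expectation under $\mu$. Comparison with the uniform distribution gives
$H(\mu)\ge\frac34\log M$. In particular, no message has probability
$\frac12$ or more.

We claim that for every operator $X$,
\begin{equation}\label{eq:var}
  \EE\,|\tr(\rho_m-\rho)X|^2\le\frac1{2N}\tr\rho\,(X^\dg X+XX^\dg).
\end{equation}
By taking real and imaginary parts, it suffices to treat Hermitian $X$. Let
$f(m)=\tr(\rho_m-\rho)X$, and for small $t$ let $\rho_\pm$ be the averages
under $\mu_\pm=(1\pm tf)\mu$. Optimality of $\mu$ gives
\[
  N\Bigl[H(\rho)-\frac{H(\rho_+)+H(\rho_-)}2\Bigr]
  \le H(\mu)-\frac{H(\mu_+)+H(\mu_-)}2
  =\frac{t^2\,\EE f^2}{2\ln2}+o(t^2).
\]
Measuring $\rho_\pm$ in an eigenbasis of $X$ produces distributions of the
form $p\pm t\dot p$. By Holevo's bound, the bracket is at least
$\frac{t^2}{2\ln2}\sum_y\dot p_y^2/p_y+o(t^2)$. By Cauchy-Schwarz,
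$(\EE f^2)^2\le\tr\rho X^2\cdot\sum_y\dot p_y^2/p_y$. Letting $t\to0$ proves
Eq.~(\ref{eq:var}).

Take $\ket\psi=\sum_i\ket i\ox\sqrt\rho\,\ket i$, so that $\sigma^R=\rho^T$.
With inverses taken on the support, define
\[
  \Omega=\EE\,\bigl(\rho^{-1/2}\rho_m\rho^{-1/2}\bigr)^T\ox D_m^0,
  \qquad D_m^0=D_m-\EE_{m'}D_{m'} .
\]
This is a Hermitian contraction. Writing $\kappa=1-\lambda_1-\lambda_2$, and
drawing $m,m'$ independently,
\[
  \tr\Omega\sigma=\EE\tr\cT(\rho_m)(D_m-D_{m'})
  \ge\kappa\Pr\{m\ne m'\}\ge\kappa/2 .
\]
Let $s=\kappa/(4v^3)$. Since $\Omega$ is Hermitian, there are bands
$S_i,S_{i'}$ of $\rho$ with $i'\le i$, and a band $S^B_j$ of $\sigma^B$, such
that
\[
  \Omega_1=(S_i^T\ox S_j^B)\,\Omega\,(S_{i'}^T\ox\one)
  \qquad\text{has}\qquad|\tr\Omega_1\sigma|\ge2s .
\]
None of these bands is residual, because
$|\tr\Omega_1\sigma|^2\le\tr\sigma(S_i^T\ox S^B_j)$.

For a complex function $f$ of mean zero, let
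$\Delta_f=S_{i'}\bigl(\EE f(m)\rho_m\bigr)S_i$. Eq.~(\ref{eq:var}) with
$X=\Delta_f^\dg$, together with Cauchy-Schwarz, gives
$\|\Delta_f\|_2^2\le2^{-i'}\EE|f|^2/N$. Apply this to each matrix entry of
$S^B_jD_m^0$ and sum, to obtain
\[
  \|\Omega_1\|_2^2\le2^{i+i'+2}\,\frac{2^{-i'}}N\,\EE\|S^B_jD_m^0\|_2^2
  \le\frac{8\cdot2^{i+j}}N .
\]
Let $T\le S_i^T\ox S^B_j$ be the spectral projector of
$\Omega_1\Omega_1^\dg$ for eigenvalues above $s^2$. Its rank is at most
$\|\Omega_1\|_2^2/s^2$, so $\tr T(\sigma^R\ox\sigma^B)\le8/(Ns^2)$. On the
other hand, $\|(\one-T)\Omega_1\|\le s$ implies
$\tr T\sigma\ge|\tr T\Omega_1\sigma|^2\ge s^2$. For large $n$ we have
$s^2\ge n^{-13}$ and $8/(Ns^2)\le n^{16}/\log M$.
\end{proof}

\begin{proof}[Proof (Direct coding part of Theorem~\ref{thm:chain})]
Fix $k$ and an achievable pair $(c,q)$, with its nonzero entries lowered
slightly to rational values. Let $\cI_n$ be the product of
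$\lfloor cn\rfloor$ noiseless classical bit channels and $\lfloor qn\rfloor$
noiseless qubit channels. The codes of~\cite[Thm.~1]{DS} give an encoder $\cE$
and decoder $\cD$ such that $\cK=\cD\circ\cN_n\circ\cE$ satisfies
$\|\cK(\rho)-\cI_n(\rho)\|_1=o(1)$, uniformly in $\rho$. By
\cite[Lemma~2]{DS}, $\id\ox\cK$ also moves the Choi state of $\cI_n$ by only
$o(1)$ in trace norm.

Use $\cE\circ\cD$ at every relay, and $\cE$ and $\cD$ at the two ends. The
result is $\cK^k$, which has the same two properties by the triangle
inequality. The second property and Fannes' inequality give
$C_E^{[k]}\ge c+2q$. The first shows that any identification code for $\cI_n$
works for the chain with an additional error $o(1)$.

If $q>0$, the channel $\cI_n$ has quantum-ID codes of rate approaching $c+2q$,
by \cite[Thm.~12]{HW} with the maximally mixed input. Restricting a
quantum-ID code to exponentially many nearly orthogonal
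states~\cite{fingerprint} turns it into an ID code of the same asymptotic
rate. If $q=0$, use the ID codes of~\cite{AD}. Finally, if $Q(\cN)>0$, time
sharing shows that pairs with $q>0$ come arbitrarily close to the maximum in
Eq.~(\ref{eq:Lambda}).
\end{proof}

\begin{proof}[Proof (Converse for Theorem~\ref{thm:chain})]
Suppose the mutual information at the end of a chain exceeds
$n(\Lambda^*(\cN)+\delta)$. Then it does so after every link, and by
Theorem~\ref{thm:stable} each link loses at least $\e n$. The initial mutual
information is at most $2n\log|A|$, so $k\le(2\log|A|)/\e$. This proves the
bound for $C_E^{[k]}$.

For identification, first let $\cN$ be real. Take $\e$ from
Theorem~\ref{thm:tests} with parameter $\delta/2$, and fix
$k>(2\log|A|)/\e$. Suppose that $\log\log M\ge n(\Lambda(\cN)+\delta)$ for
infinitely many $n$. By Lemma~\ref{lem:ID}, for large such $n$ some input
$\psi$ produces an output that is
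$(n^{-13},2^{n(\Lambda(\cN)+\delta/2)})$-correlated. Move backwards along the
chain, applying Theorem~\ref{thm:tests} at each link and pulling the test back
through each relay. The acceptance probability stays inverse polynomial, so
the theorem applies every time. We conclude that $\psi$ is
$(n^{-13(k+1)},2^{k\e n})$-correlated. Lemma~\ref{lem:trivial} in the Appendix
then gives
\[
  2^{k\e n}\le16\,n^{26(k+1)}|A|^{2n},
\]
which is false for large $n$.

For general $\cN$, apply Lemma~\ref{lem:ID} and then tensor the input, the
chain and the test with their complex conjugates. This yields a chain for the
real channel $\cN\ox\overline{\cN}$ with an
$(n^{-26},n^{-32}\log^2M)$-correlated output. The same argument gives the
bound $\Lambda^*(\cN)$.

Lastly, $Q_{\rm ID}^{[k]}\le C_{\rm ID}^{[k]}$ by the restriction used in the
direct part. If $Q(\cN)=0$, then
$Q_{\rm ID}^{[k]}\le Q_{\rm ID}^{[1]}=0$ by \cite[Thm.~11]{HW}.
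\end{proof}

\section{Non-triviality of the loss}\label{sec:examples}

The qubit erasure channel $\cE_p$ is real, and its bit-qubit region is
obtained by time sharing between the classical capacity $1-p$ and the quantum
capacity $\max\{0,1-2p\}$~\cite{DS}. For $p<\frac12$, a single link has
$Q_{\rm ID}=C_{\rm ID}=2-2p$~\cite{HW,Singh}, whereas Theorem~\ref{thm:chain}
gives
\[
  \lim_{k\to\infty}Q_{\rm ID}^{[k]}(\cE_p)
  =\lim_{k\to\infty}C_{\rm ID}^{[k]}(\cE_p)
  =\begin{cases}2-4p&\text{for }0\le p\le\frac13,\\[2pt]
                1-p&\text{for }\frac13\le p<\frac12.\end{cases}
\]
In the second range exactly half the capacity is lost. For $p\ge\frac12$ the
classical identification capacity of the chain also tends to $1-p$.

The loss can be much greater. Let $t$ be a prime, and let $\cM$ measure a
$t$-dimensional system in a basis chosen uniformly from $t+1$ mutually
unbiased bases, reporting the basis and the outcome. These bases form a
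2-design, so the collision probability of the output is at most $2t/(t+1)$
times that of the uniform distribution. The Holevo capacity of $\cM$ is
therefore less than one bit. Both $\cM$ and the noiseless qubit channel
$\id_2$ are Hadamard channels, so $\cN=\cM\ox\id_2$ is one as well, and
$\Lambda(\cN)<3$ by additivity.

On the maximally mixed input, $\cN$ has mutual information $\log t+2$ and
coherent information $1$. By \cite[Thm.~12]{HW} and Theorem~\ref{thm:chain},
\[
  Q_{\rm ID}^{[1]}(\cN)\ge\log t+2,
  \qquad\text{while}\qquad
  \lim_{k\to\infty}C_{\rm ID}^{[k]}(\cN)<3 .
\]
Thus the fraction of the identification capacity that survives a long chain
can be arbitrarily small. The classical and quantum transmission capacities of
a chain, in contrast, do not depend on $k$.

\section{Conclusion and open questions}

Weak decoupling allows a channel to deliver correlations, in usable form, at a
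higher rate than error correction does. We have seen that for real,
entanglement-breaking and Hadamard channels, any rate above the value $c+2q$
of the best code for bits and qubits comes with a loss of correlations at a
positive rate. The surplus therefore disappears along a long chain, whatever
the relays do.

For the remaining channels we have proved only the bounds $\Lambda$ and
$\Lambda^*$. The conjugate channel enters through the state $\ket F$ in
Lemma~\ref{lem:double}, and we do not know whether it can be avoided. If
$\Lambda$ were not the threshold for some channel, that channel would preserve
correlations at a rate that no transmission of bits and qubits explains.

The quantity $\Lambda$ is in general given by a regularized formula, and our
argument yields no useful estimate of how many links are needed to approach
it. It would be interesting to find that number even for the erasure channel.
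Finally, the classical identification capacity of a single link is not
determined here for general channels. Theorem~\ref{thm:chain} concerns only
the part of it that can be passed on.

\appendix

Three auxiliary facts were used above. The first is the projector
approximation of~\cite[Lemma~3]{BT}. We repeat the argument because we need
the number of product terms as well as their norms. The polynomial is of a
standard kind~\cite{KLS,BCWZ}.

\begin{lemma}\label{lem:poly}
For every $\delta>0$ there is a $\gamma>0$ such that, for sufficiently large
$n$, some permutation-invariant operator $\tilde P$ satisfies
$\|\tilde P-P_n\|\le2^{-\gamma n}$ and is a sum of at most $2^{\delta n}$
tensor products of a contraction on $B^n$ with a contraction on $E^n$.
\end{lemma}

\begin{proof}
Let $L=\sum_iL_i$, where $L_i$ is $\one-VV^\dg$ acting on the $i$th pair $BE$.
The spectrum of $L$ lies in $\{0,\ldots,n\}$, and $P_n$ projects onto its
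kernel. For small $\gamma$, put $t=\lceil\gamma n\rceil$ and
$s=\lceil\sqrt{nt}\,\ln(\mathrm{e}n/t)\rceil$. With $\mathsf T_s$ the
Chebyshev polynomial, define
\[
  f(x)=\prod_{j=1}^t\Bigl(1-\frac xj\Bigr)\cdot
  \mathsf T_s\Bigl(\frac{n+t-2x}{n-t}\Bigr)\Big/
  \mathsf T_s\Bigl(\frac{n+t}{n-t}\Bigr).
\]
Then $f(0)=1$ and $f(1)=\cdots=f(t)=0$. For integers $t<x\le n$, the product
has modulus $\binom{x-1}t\le(\mathrm{e}n/t)^t$ and the Chebyshev numerator has
modulus at most $1$. The denominator is at least
$\frac12\exp(2s\sqrt{t/n})\ge\frac12(\mathrm{e}n/t)^{2t}$. Hence
$|f(x)|\le2\mathrm{e}^{-t}\le2^{-\gamma n}$ for large $n$, and we take
$\tilde P=f(L)$.

Let $\ell=s+t$ be the degree of $f$. Newton's interpolation formula gives
\[
  \tilde P=\sum_{j\le\ell}a_j\binom Lj
  =\sum_{j\le\ell}a_j\sum_{|I|=j}\prod_{i\in I}L_i,
  \qquad a_j=\sum_{i=0}^j(-1)^{j-i}\binom jif(i),
\]
and $|a_j|\le2^j$. Expanding in matrix units of $B$ writes each $L_i$ as a sum
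of $|B|^2$ products of contractions. After splitting $a_j$ into $2^j$ equal
parts, there are at most $(2|B|^2)^\ell\sum_{j\le\ell}\binom nj$ terms. Since
$\ell/n\to\gamma+\sqrt\gamma\ln(\mathrm{e}/\gamma)$, this is at most
$2^{\delta n}$ if $\gamma$ is small enough.
\end{proof}

The next lemma lists what we need from representation theory.

\begin{lemma}\label{lem:sym}
The projectors $\Sigma_n(d)$ are real and have the following properties.
\begin{enumerate}
\item $\rank(\one-\Sigma_n(d))\le(n+1)^{|B|^2}d$.
\item If $\tau\ge0$ has trace at most $1$ and is supported on $\Sigma_n(d)$,
then $\|\EE_\pi\pi\tau\pi^\dg\|\le1/d$.
\item $\Sigma_n(d)\ox\Sigma_n(d)\le\Sigma_{2n}(d^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The projectors are real because the characters of the symmetric group are. By
Schur-Weyl duality, $B^n$ contains at most $(n+1)^{|B|}$ inequivalent
irreducible representations, each with multiplicity at most
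$(n+1)^{|B|(|B|-1)/2}$. This gives the first property. By Schur's lemma, the
average in the second is a direct sum of operators
$\tau_\nu\ox\one/d_\nu$ with $\tr\tau_\nu\le1$ and $d_\nu\ge d$. For the
third, restrict to the permutations that preserve the two blocks. The range of
$\Sigma_n(d)\ox\Sigma_n(d)$ contains only irreducible representations of this
subgroup of dimension at least $d^2$. The range of $\one-\Sigma_{2n}(d^2)$
contains only ones of smaller dimension, so the two ranges are orthogonal.
\end{proof}

The last lemma bounds the correlations available at the start of a chain.

\begin{lemma}\label{lem:trivial}
If $\rho^{RA}$ is $(p,\lambda)$-correlated with $p>0$, then
$\lambda\le16|A|^2/p^2$.
\end{lemma}

\begin{proof}
Let $T$ be the test, and let $S$ project onto the eigenvalues of $\rho^A$ that
are at least $p/(4|A|)$. Then $\tr\rho(\one-S)\le p/4$, so pinching gives
$\tr TS\rho S\ge p/4$. Every state satisfies $\rho\le|A|\,\rho^R\ox\one$, and
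therefore $S\rho S\le(4|A|^2/p)\,\rho^R\ox\rho^A$. Taking the trace against
$T$ proves the claim.
\end{proof}

\end{document}
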